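\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\curl}{curl}

\title{A Hybrid Two-level MCMC Method for Navier--Stokes Inverse Problems with Error Bounds Polynomial in the Reynolds Number and the Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

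\begin{document}
\maketitle

\begin{abstract}
Error bounds for Bayesian inversion of the Navier--Stokes equations compare the exact and approximate flows sample by sample. They therefore carry a stability constant that is exponential in the time horizon $T$. We remove this constant for the deterministic two-dimensional equations with a Gaussian prior on the initial velocity, for periodic or no-slip boundary conditions and arbitrarily small viscosity $\nu$. Discarding the initial data above a wavenumber $K$ changes the law of the trajectory, and the posterior mean, by a negative power of $K$ times a \emph{polynomial} in $1/\nu$ and $T$. On the torus, for priors with bounded vorticity gradients, $K\approx\nu^{-1/2-\eta}T^{C}$ suffices for any $\eta>0$. This is Kraichnan's resolution up to an arbitrarily small power, and it gives a polynomial-time algorithm for the posterior mean. The proof trades the unresolved scales for a small shift of the large scales, whose effect on the prior is an explicit weight. This weight defines a hybrid two-level MCMC estimator that needs the fine model only on a short initial time interval.
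\end{abstract}

\noindent\emph{Keywords:} Markov chain Monte Carlo, Bayesian inverse problems, Navier--Stokes equations, Gaussian priors, shadowing

\section{Introduction}

Data assimilation asks for the initial state $u_0$ of a fluid, or for a later state, given observations
\[
y=\mathcal G(u_0)+\xi
\]
with noise $\xi$. In the Bayesian formulation $u_0$ has a prior distribution, usually Gaussian, and the goal is the posterior mean of a quantity of interest (QoI) \cite{CDRS,Stuart}. Every evaluation of $\mathcal G$ requires a flow simulation, which makes Markov chain Monte Carlo (MCMC) expensive.

Multilevel methods lower the cost by drawing most samples from a cheap model \cite{HSS,Dodwell,HQS}. Yang, Adie, See, Gualandi and Mengaldo \cite{Source} proposed a hybrid two-level version for learned surrogates. If the cheap model has error $\delta$, they reach accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ cheap samples and $O(1+\delta^2/\varepsilon^2)$ correction samples. Their last experiment concerns the two-dimensional Navier--Stokes equations with a Gaussian prior, and they point out that a proof is missing in this case. The multilevel analysis in \cite{YangHoang} treats uniform priors, and the Galerkin convergence theorem for Gaussian priors in \cite{CDS} gives no rate.

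The difficulty is that these analyses are pathwise: they run two models from the same sample and bound the difference. The energy estimate then contributes a factor
\[
\exp\big(C\nu^{-2}\|u_0\|^2+C\nu^{-3}T\big),
\]
where $1/\nu$ is the Reynolds number. For small $\nu$ this factor is not even integrable under the prior. On the torus, vorticity bounds restore integrability, but the factor remains exponential in $T$. Such growth cannot be removed from a stability estimate, since it occurs near every linearly unstable steady flow. A typical prior sample has only finite smoothness, so a pathwise guarantee asks for a resolution exponential in $T$. Approximation theorems for neural surrogates of the flow are also pathwise \cite{KLM,Schaeffer}, whereas the forced flows used as benchmarks are observed to become chaotic \cite{HuangStuart}.

Computations suggest that the statistics of unstable flows converge even when individual samples do not \cite{LMP}. Two lines of work address this. The first proves convergence of statistics or of posteriors by compactness, without a rate \cite{LMP,LMW}. The second uses a random force, which can be modified at all times to keep two solutions together \cite{Hairer,Shirikyan,GHM}. It has a multilevel counterpart for stochastic differential equations \cite{FangGiles}. In the inverse problem above there is no random force to modify.

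We show that the randomness of the initial condition is enough. Our results are as follows.
\begin{itemize}
\item On the torus and on every smooth bounded no-slip domain, truncating the initial data causes an algebraically small error in law. Its constant is polynomial in $1/\nu$ and $T$ (Theorem~\ref{thm:general}).
\item The same holds for the posterior mean. A two-level estimator attains the sample counts of \cite{Source} with polynomial constants (Theorem~\ref{thm:mcmc}). It has a different correction term from theirs, and that term involves the fine model only up to a time $\tau\le1/T$.
\item On the torus, for a class of priors that includes the one in \cite{Source}, the wavenumber cutoff $\nu^{-1/2-\eta}T^C$ suffices (Theorem~\ref{thm:torus}). The power $\nu^{-1/2}$ is Kraichnan's dissipation wavenumber \cite{Kraichnan}, the usual resolution rule for two-dimensional turbulence. The posterior mean is then computable in polynomial time (Corollary~\ref{cor:cost}).
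\end{itemize}
No hyperbolicity, ergodicity or spectral gap is assumed. To our knowledge, these are the first error bounds without an exponential constant for the statistics of the deterministic equations with Gaussian initial data of finite smoothness.

The idea is to compare the truncated sample with a \emph{different} full sample. Write $u_0=x+q$, with $x$ resolved and $q$ unresolved. We find a small shift $h$ of the lowest modes such that the flow from $x+h+q$ comes within $e^{-\Theta}$ of the flow from $x$ after a short time. The number of shifted modes is only polynomial in $\Theta$, so we can choose $\Theta$ larger than the exponent of any later growth. Under a Gaussian prior, the shift costs a weight close to one.

The construction of $h$ is a finite-time Lyapunov--Perron argument. It is related to exponential tracking on inertial manifolds \cite{FST} and to approximate inertial manifolds of exponential order \cite{DT}. Moving a measure along stable directions is the idea behind absolute continuity of stable foliations \cite{LYZ}, which relies on a splitting of the dynamics that is not available here. The weight is the Gaussian change of variables formula \cite{Ramer}, and converting a control into a coupling follows \cite{Shirikyan}.

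Section~\ref{sec:approach} sets up the problem, proves the general result and analyses the estimator. Section~\ref{sec:torus} treats the torus. Section~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{app:solver} describes the forward solver.

\section{A shadowing approach to Bayesian inversion}\label{sec:approach}

\subsection{Bayesian inverse problem setup}

Let $D$ be the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, with mean-zero fields, or a smooth bounded planar domain with no-slip boundary conditions. Let $H$ be the usual space of divergence-free $L^2$ fields, with norm $\|\cdot\|$ and Leray projection $\PP$. The Stokes operator $A$ has orthonormal eigenfunctions $e_j$ with eigenvalues $\lambda_j\asymp j$. For fixed $f\in H$ and $0<\nu\le1$, the forward model is
\begin{equation}\label{eq:ns}
\dot u=-\nu Au+B(u,u)+f,\qquad B(v,w)=-\tfrac12\PP(v\cdot\nabla w+w\cdot\nabla v).
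\end{equation}
It has a unique solution $u(t)=S_tu_0$ in the energy class. We use the embeddings $D(A^{\theta/2})\subset H^\theta$ for $0\le\theta\le2$, and Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|\|\nabla v\|$; see \cite{CF}.

\begin{assumption}\label{ass:prior}
The prior $\gamma$ is the law of $u_0=\sum_j\sigma_jz_je_j$, where the $z_j$ are independent standard Gaussians and $\sigma_j\asymp\lambda_j^{-(s+1)/2}$ for some $s>0$.
\end{assumption}

We write $\E$ for the prior expectation, and $\langle v,w\rangle_\gamma=\sum_jv_jw_j/\sigma_j^2$ and $|\cdot|_\gamma$ for the Cameron--Martin product and norm. Let $P_K$ project onto the modes with $\lambda_j\le K^2$, and put
\[
x=P_Ku_0,\qquad q=u_0-x.
\]
These are independent, and $\E\|A^{\theta/2}q\|^2\le CK^{-2(s-\theta)}$ for $0\le\theta<s$.

Observations are taken during $[1,T]$, with $T\ge1$. Let $\Y=C([1,T];H)$ and $\bS u_0=(S_tu_0)_{1\le t\le T}$.

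\begin{assumption}\label{ass:obs}
For some $L\ge1$, the likelihood $\cL:\Y\to(0,1]$ is $L$-Lipschitz, and the QoI $Q:H\times\Y\to[-1,1]$ satisfies
\[
|Q(u_0,v)-Q(u_0',v')|\le\|u_0-u_0'\|+L\|v-v'\|_\Y .
\]
\end{assumption}

The standard example is $\cL(v)=\exp(-\frac12|y-\mathcal O(v)|_\Sigma^2)$ with a Lipschitz observation map $\mathcal O$. Point observations on the torus are covered by Remark~\ref{rem:point}. The target is
\[
\E^{\gamma^y}[Q]=Z^{-1}\,\E\big[\cL(\bS u_0)\,Q(u_0,\bS u_0)\big],\qquad Z=\E\,\cL(\bS u_0).
\]

Throughout, $\varepsilon\in(0,\frac12]$ is a tolerance and
\[
\Lambda=T+\log\frac1{\nu\varepsilon}.
\]
Constants $C,c>0$ depend only on $D$, $f$, the prior and a fixed small exponent $\eta$. They never depend on $\nu$, $T$, $\varepsilon$, $K$, $L$ or the data.

\subsection{Approximation of the forward problem}

\subsubsection{Pathwise approximation}

The only information about stability over long times that we need is the following classical estimate.

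\begin{lemma}\label{lem:stab}
Let $u,\tilde u$ solve \eqref{eq:ns}, with $\|u(0)\|^2\le C\Lambda$. For $0\le t_0\le t\le T$,
\[
\|u(t)-\tilde u(t)\|\le e^{C\Lambda\nu^{-3}}\|u(t_0)-\tilde u(t_0)\|.
\]
If $D=\mathbb T^2$ and $\|\curl u\|_{L^\infty}\le C\Lambda$ on $[0,T]$, the factor can be replaced by $e^{C\Lambda^3}$.
\end{lemma}

\begin{proof}
By H\"older's and Ladyzhenskaya's inequalities, $w=\tilde u-u$ satisfies, for $p\ge2$,
\[
\tfrac12\tfrac{d}{dt}\|w\|^2+\nu\|\nabla w\|^2\le a\|w\|^{2-2/p}\|\nabla w\|^{2/p}
\le\nu\|\nabla w\|^2+a(a/\nu)^{\frac1{p-1}}\|w\|^2,
\]
where $a=C\|\nabla u\|_{L^p}$. For the first claim take $p=2$ and use the energy bound $\int_0^T\|\nabla u\|^2\le\nu^{-1}\|u(0)\|^2+C\nu^{-2}T$. For the second, the Calder\'on--Zygmund inequality gives $a\le Cp\Lambda$. With $p=2+\log(\Lambda/\nu)$, the growth rate is at most $C\Lambda^2$.
\end{proof}

\subsubsection{Approximation in law}

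\begin{definition}\label{def:shadow}
A \emph{$(\delta,\varepsilon)$-shadow at cutoff $K$} is a pair of measurable functions $h(x,q)\in P_KH$ and $W(x,q)\ge0$ such that, with $\Psi=x+h+q$:
\begin{itemize}
\item[(a)] $\E[Wg(\Psi)]\le\E[g(u_0)]$ for every measurable $g\ge0$, and $\E W\ge1-\varepsilon^2$;
\item[(b)] $\|h\|\le\delta$ and $\E(W-1)^2\le\delta^2+2\varepsilon^2$;
\item[(c)] $\|\bS\Psi-\bS x\|_\Y\le\varepsilon$ wherever $W>0$.
\end{itemize}
\end{definition}

Thus $\Psi$, weighted by $W$, is a sample from the full prior up to a mass $\varepsilon^2$, and its trajectory follows that of the truncated datum $x$.

\begin{thm}\label{thm:general}
Let $0<\eta<\min(s,\frac12)$. There is $C$ such that, with $K_1=C(\Lambda/\nu)^C$, every cutoff $K\ge K_1$ has a $(\delta,\varepsilon)$-shadow with
\[
\delta=(K_1/K)^{s-\eta}.
\]
The functions $h$ and $W$ are determined by \eqref{eq:ns} on an interval $[0,\tau]$ with $\tau\le1/\Lambda$.
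\end{thm}

We first isolate the Gaussian part of the argument. Let $\X$ be $D(A^{\eta/2})$ or, on the torus, a H\"older space $C^r$ with $r<s$. In both cases $\gamma(\X)=1$ and $\|v\|+\|v\|_\X\le C|v|_\gamma$. Since $x+q$ and $x-q$ both have law $\gamma$, Fernique's theorem \cite{Bogachev} gives Gaussian tail bounds for $\|x\|_\X$ and $\|q\|_\X$, uniformly in $K$. Also, a Hilbert norm of $q$ exceeds $t$ times its root mean square with probability at most $2e^{-t^2/4}$.

We can therefore fix $R=C\sqrt\Lambda\ge2$ such that, for each of the two sets $\cQ$ used below,
\begin{equation}\label{eq:good}
\gamma\big(\|x\|_\X\le R-1,\ q\in\cQ\big)\ge1-\varepsilon^2 .
\end{equation}
Let $\cE=\{(x,q):\|x\|_\X\le R,\ q\in\cQ\}$.

\begin{lemma}\label{lem:gauss}
Let $\Pi=P_J$, with $J\le K$, have rank $m$. Let $h:\cE\to\Pi H$ be measurable with $|h|_\gamma\le a$. Suppose that, as a function of $\Pi x$, it is $(a/\sqrt m)$-Lipschitz for some norm on $\Pi H$, and denote this derivative by $\partial h$. If $a\le c$, then \textup{(a)} and \textup{(b)} hold with $\delta=Ca$ for
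\begin{equation}\label{eq:weight}
W=\det(I+\partial h)\exp\big(-\langle x,h\rangle_\gamma-\tfrac12|h|_\gamma^2\big),
\end{equation}
where $h$ and $W$ are set to zero outside $\cE$.
\end{lemma}

\begin{proof}
For $i=1,2$, let $W_i$ be \eqref{eq:weight} with $ih$ in place of $h$. Freeze all coordinates outside $\Pi H$. For $a\le\frac14$, the map $x\mapsto x+ih$ is injective and Lipschitz on the resulting slice of $\cE$, and its Jacobian is positive. By the area formula it sends $W_i\gamma$ to the restriction of $\gamma$ to its image. This proves the first part of (a), and also $\E W_2\le1$.

Take $c$ so small that $\|h\|_\X\le1$. If $\|x'\|_\X\le R-1$ and $q\in\cQ$, then $x\mapsto x'-h(x,q)$ is a contraction of $\{x\in x'+\Pi H:\|x-x'\|_\X\le1\}$. Hence $x'$ lies in the image for $i=1$, and \eqref{eq:good} gives $\E W\ge1-\varepsilon^2$.

The eigenvalues $\mu_1,\dots,\mu_m$ of $\partial h$ have modulus at most $a/\sqrt m$. On $\cE$,
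\[
\frac{W_1^2}{W_2}=e^{|h|_\gamma^2}\prod_{j=1}^m\Big(1+\frac{\mu_j^2}{1+2\mu_j}\Big)\le e^{3a^2}.
\]
Therefore $\E(W-1)^2\le e^{3a^2}-1+2\varepsilon^2\le4a^2+2\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\X=D(A^{\eta/2})$, $\cQ=\{\|q\|_\X\le RK^{-(s-\eta)}\}$ and $\beta=1-\eta/2$.

\emph{Step 1: short-time estimates.} Integration by parts and Sobolev embedding give
\[
|\langle B(v,w),\phi\rangle|\le\|v\|_{L^{2/(1-\eta)}}\|w\|_{L^{2/(1-\eta)}}\|\nabla\phi\|_{L^{1/\eta}}
\le C\|v\|_\X\|w\|_\X\|A^{1-\eta}\phi\|,
\]
that is,
\begin{equation}\label{eq:bilinear}
\|A^{-\beta}B(v,w)\|_\X\le C\|v\|_\X\|w\|_\X .
\end{equation}
With large constants $C_0,C_1,C_2$, chosen in this order, put
\[
\Theta=C_0\Lambda\nu^{-3},\qquad J^\eta=C_1R\Theta/\nu,\qquad \tau=\frac{\Theta}{\nu J^2},\qquad K_1^{s-\eta}=C_2RJ^{s+1},
\]
and $\Pi=P_J$. Then $\tau\le1/\Lambda$ and $J\le K_1\le C(\Lambda/\nu)^C$. Enlarging $K_1$ only weakens the claim. For $K\ge K_1$ we have $\|q\|_\X\le1$ on $\cQ$.

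For $t>0$, each of the operators
\[
A^\beta e^{-\nu tA},\qquad A^\beta e^{-\nu t(A-J^2)}(I-\Pi),\qquad A^\beta e^{\nu t(A-J^2)}\Pi
\]
has norm at most $J^{2\beta}+(\nu t)^{-\beta}$ on $\X$, and
\begin{equation}\label{eq:kernel}
\int_0^\tau\big(J^{2\beta}+(\nu t)^{-\beta}\big)\,dt\le\frac{C\Theta}{\nu J^{\eta}}=\frac{C}{C_1R}.
\end{equation}
By \eqref{eq:bilinear}, \eqref{eq:kernel} and Picard iteration, all data $x,x'$ in the ball of radius $R$ in $\X$ satisfy
\[
\|S_tx\|_\X\le2R,\qquad\|S_tx-S_tx'\|_\X\le2\|x-x'\|_\X\qquad(0\le t\le\tau).
\]

\emph{Step 2: the shift.} Fix $(x,q)\in\cE$ and put $F(t)=B(2S_tx+w(t),w(t))$. We solve for $w$, integrating the high modes forward and the low modes backward:
\begin{equation}\label{eq:LP}
w(t)=e^{-\nu tA}q+\int_0^te^{-\nu(t-t')A}(I-\Pi)F(t')\,dt'-\int_t^\tau e^{\nu(t'-t)A}\,\Pi F(t')\,dt'.
\end{equation}
Use the norm $\|w\|_*=\sup_{t\le\tau}e^{\nu J^2t}\|w(t)\|_\X$. The first term has norm at most $\|q\|_\X$, since $\Pi q=0$. By \eqref{eq:bilinear} and \eqref{eq:kernel}, the two integrals form a map of $w$ that vanishes at $0$ and has Lipschitz constant $C/C_1\le\frac12$ on the ball $\|w\|_*\le2\|q\|_\X$. So \eqref{eq:LP} has a unique solution in this ball. It is measurable in $(x,q)$, as a limit of Picard iterates.

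If $w'$ is the solution for $(x',q)$, the same estimates give
\[
\|w-w'\|_*\le\tfrac12\|w-w'\|_*+\frac{C}{C_1R}\|x-x'\|_\X\|q\|_\X .
\]
Thus $h=\Pi w(0)$ satisfies $\|h\|_\X\le2\|q\|_\X$ and is $\|q\|_\X$-Lipschitz in $x$. On $\Pi H$ we have $|h|_\gamma\le CJ^{s+1}\|h\|_\X$, and $\sqrt m\le CJ$. Lemma~\ref{lem:gauss} applies with
\[
a=CRJ^{s+1}K^{-(s-\eta)}=(C/C_2)(K_1/K)^{s-\eta},
\]
and gives (a) and (b).

\emph{Step 3: long times.} By \eqref{eq:LP}, $\dot w=-\nu Aw+F$ and $w(0)=h+q$. Hence $S_tx+w(t)=S_t\Psi$ on $[0,\tau]$, and
\[
\|S_\tau\Psi-S_\tau x\|\le Ce^{-\nu J^2\tau}=Ce^{-\Theta}.
\]
For large $C_0$, Lemma~\ref{lem:stab} gives (c).
\end{proof}

\begin{remark}
Steps 1 and 2 also work in three dimensions. Take $\sigma_j\asymp\lambda_j^{-\alpha/2}$ with $\alpha>\frac52$ and $\X=D(A^{1/2})$, for which \eqref{eq:bilinear} holds with $\beta=\frac34$. In Step 3, weak--strong stability gives the factor $\exp(C\nu^{-3}\int_0^T\|\nabla u\|^4)$. For any $M\ge1$ one obtains (a) and (b) with $\delta=(K_1/K)^{\alpha-5/2}$ and $K_1=C(M\Lambda/\nu)^C$. Property (c) then holds for Leray--Hopf solutions whenever one of the two has $\int_0^T\|\nabla u\|^4\le M$.
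\end{remark}

\subsection{Hybrid two-level MCMC with Gaussian prior}

The base level is the posterior whose likelihood uses only the resolved part of the initial condition:
\[
\gamma^{K,y}(du_0)=Z_K^{-1}\cL(\bS x)\,\gamma(du_0),\qquad Z_K=\E\,\cL(\bS x).
\]
Given a shadow, define
\[
Q^{\rm base}=Q(u_0,\bS x),\qquad Q^{\rm corr}=Q(\Psi,\bS x).
\]
Both use the same trajectory $\bS x$.

Run the independence sampler for $\gamma^{K,y}$ with prior proposals. Start it in equilibrium, which rejection sampling achieves with $1/Z_K$ proposals on average. Write $\bE_M$ for the average over its first $M$ states. For $M_{\rm corr}\le M_{\rm base}$, the hybrid estimator is
\begin{equation}\label{eq:hybrid}
\bE^{\rm hybrid}[Q]=\operatorname{clip}\frac{\bE_{M_{\rm base}}[Q^{\rm base}]+\bE_{M_{\rm corr}}[WQ^{\rm corr}-Q^{\rm base}]}{1+\bE_{M_{\rm corr}}[W-1]}.
\end{equation}
Here clip is the projection onto $[-1,1]$, and the value is $0$ if the denominator vanishes. A correction sample requires $h$ and $\partial h$, that is, one boundary value problem on $[0,\tau]$ and its linearization in the $m$ shifted modes. It requires no further simulation on $[\tau,T]$.

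\begin{thm}\label{thm:mcmc}
Suppose that a $(\delta,\varepsilon)$-shadow exists at cutoff $K$.
\begin{itemize}
\item[(i)] There is a coupling of $u_0\sim\gamma$ with a sample $x'$ of the truncated prior such that $\|\bS u_0-\bS x'\|_\Y\le\varepsilon$ with probability at least $1-\delta-2\varepsilon$.
\item[(ii)] The bias of the base level satisfies
\[
\big|\E^{\gamma^y}[Q]-\E^{\gamma^{K,y}}[Q^{\rm base}]\big|\le\frac CZ(\delta+L\varepsilon).
\]
\item[(iii)] The root mean square error of \eqref{eq:hybrid}, as an estimator of $\E^{\gamma^y}[Q]$, is at most
\[
\frac CZ\Big(L\varepsilon+M_{\rm base}^{-1/2}+\delta\,M_{\rm corr}^{-1/2}\Big).
\]
\end{itemize}
The constants in \textup{(ii)} and \textup{(iii)} are absolute.
\end{thm}

\begin{proof}
(i) Push $\min(W,1)\gamma$ forward by $(x,q)\mapsto(\Psi,x)$. By (a), its marginals are dominated by the two required laws. By (b), its mass is at least $1-\delta-2\varepsilon$. Complete it to a coupling with the normalized product of the two remainders, and use (c).

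(ii) Let $g\in\{1,Q\}$, and define $g^{\rm base},g^{\rm corr}$ as for $Q$. Applying (a) and then (c) gives
\begin{equation}\label{eq:I}
\mathrm I_g:=\E[\cL(\bS u_0)g(u_0,\bS u_0)]-\E[\cL(\bS x)Wg^{\rm corr}],\qquad|\mathrm I_g|\le\varepsilon^2+2L\varepsilon .
\end{equation}
By (b) and $|g^{\rm corr}-g^{\rm base}|\le\|h\|$, the function $d_g=Wg^{\rm corr}-g^{\rm base}$ satisfies
\begin{equation}\label{eq:d}
\|d_g\|_{L^2(\gamma)}\le2\delta+2\varepsilon .
\end{equation}
For real numbers with $|a|\le b$, $b>0$ and $b'\ge0$, we have
\begin{equation}\label{eq:ratio}
\big|\operatorname{clip}(a'/b')-a/b\big|\le2\big(|a-a'|+|b-b'|\big)/b .
\end{equation}
Taking $b=Z$ and $b'=Z_K$, the claim follows from \eqref{eq:I} and \eqref{eq:d}.

(iii) Multiply the numerator and the denominator in \eqref{eq:hybrid} by $Z_K$. They then differ from $Z\E^{\gamma^y}[Q]$ and $Z$ by $\mathrm I_g+\mathrm{II}_g+\mathrm{III}_g$, for $g=Q$ and $g=1$ respectively, where
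\[
\mathrm{II}_g=Z_K\big(\E^{\gamma^{K,y}}-\bE_{M_{\rm base}}\big)[g^{\rm base}],\qquad
\mathrm{III}_g=Z_K\big(\E^{\gamma^{K,y}}-\bE_{M_{\rm corr}}\big)[d_g].
\]
Since $\cL\le1$, the transition kernel dominates $Z_K\gamma^{K,y}$. It is thus a mixture of $\gamma^{K,y}$ and another kernel that preserves $\gamma^{K,y}$, and its norm on mean-zero $L^2$ functions is at most $1-Z_K$. Summing covariances, for any $\phi\in L^2(\gamma)$,
\[
\operatorname{Var}\bE_M[\phi]\le\frac{2}{Z_KM}\E^{\gamma^{K,y}}[\phi^2]\le\frac{2}{Z_K^2M}\|\phi\|_{L^2(\gamma)}^2 .
\]
The root mean squares of $\mathrm{II}_g$ and $\mathrm{III}_g$ are therefore at most $CM_{\rm base}^{-1/2}$ and $C(\delta+\varepsilon)M_{\rm corr}^{-1/2}$. Now apply \eqref{eq:ratio}.
\end{proof}

With $M_{\rm base}\approx\varepsilon^{-2}$ and $M_{\rm corr}\approx1+\delta^2/\varepsilon^2$, the error is $CL\varepsilon/Z$. These are the sample counts of \cite{Source}, and by Theorem~\ref{thm:general} they hold at every Reynolds number. The cutoff $K$ of the base level need only be polynomial in $1/\nu$, $T$ and $\log(1/\varepsilon)$.

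The factor $1/Z$ does not conceal a stability constant. If $y\in\mathbb R^k$ is drawn from the model with Gaussian noise, the whitened data have density $(2\pi)^{-k/2}Z$. Hence $\Pr(Z<z)\le\Pr(|y|_\Sigma>\rho)+z\rho^k$ for all $z,\rho>0$. For typical data, $1/Z$ is thus controlled by the number of observations and the signal-to-noise ratio.

\section{Periodic flows at the Kraichnan resolution}\label{sec:torus}

The proof above treats advection as a perturbation of viscosity, which costs a large power of $1/\nu$. On the torus this loss can be avoided.

\begin{assumption}\label{ass:torus}
$D=\mathbb T^2$, $s>2$, and $f$ is a trigonometric polynomial.
\end{assumption}

After a rescaling of the torus, this covers the Gaussian experiment in \cite{Source}. There the vorticity has covariance proportional to $(-\Delta+49)^{-5/2}$, so $s=\frac52$.

\begin{thm}\label{thm:torus}
Under Assumption~\ref{ass:torus}, let $0<\eta<s-2$. There is $C_2$ such that, with
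\[
K_2=C_2\Lambda^5\nu^{-1/2},
\]
every cutoff $K\ge K_2^{1+\eta}$ has a $(\delta,\varepsilon)$-shadow with
\[
\delta=K_2^{s+2}K^{-2s+\eta}\le K^{-(s-2-\eta)}.
\]
Again $h$ and $W$ are determined on an interval $[0,\tau]$ with $\tau\le1/\Lambda$.
\end{thm}

The proof has two parts. We first show that $q$ leaves behind a perturbation of size about $\nu^{-1/2}K^{-2s}$ as it decays. We then cancel that perturbation, working in a frame carried by the flow.

Fix a non-integer $r\in(2,s)$ and $\eta'>0$ with $r(1-\eta')\ge s-\eta$ and $(1-2\eta')(1+\eta)\ge1$. Take $\X=C^r$ and $\cQ=\{\|q\|_{C^r}\le R,\ \|q\|\le RK^{-s}\}$. With large constants $C_0,C_1,C_2$, chosen in this order, put
\begin{gather*}
\Theta=C_0\Lambda^3,\qquad J=C_1\Lambda^4\nu^{-1/2},\qquad\Pi=P_J,\qquad\tau_0=\frac1{\nu J^2},\qquad\tau=\Theta\tau_0,\\
\ell=K^{1-\eta'},\qquad\kappa=RJ\ell^{-r}.
\end{gather*}
Generic constants do not depend on $C_1$ or $C_2$. These choices give
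\begin{equation}\label{eq:params}
R\tau\Theta\le C/C_1^2,\qquad\tau\le1/\Lambda,\qquad\Theta^2/\nu\le J^2,\qquad\ell\ge JK^{\eta'},\qquad K^{-s}\le\kappa\le1 .
\end{equation}

We use the standard local H\"older bound, which is uniform in the viscosity:
\begin{equation}\label{eq:holder}
\|u_0\|_{C^r}\le2R\quad\Longrightarrow\quad\|S_tu_0\|_{C^r}\le CR\quad\text{for }0\le t\le c/R.
\end{equation}
Indeed, the vorticity is an average of $\curl u_0$ and $\curl f$ along stochastic characteristics. The spatial derivatives of these characteristics obey the same bounds as for $\nu=0$. With the Schauder estimate for the Biot--Savart law, this gives $\|u(t)\|_{C^r}\le C(\|u_0\|_{C^r}+t)$ for as long as $t\sup_{[0,t]}\|u\|_{C^r}\le1$; compare \cite{Iyer}. By \eqref{eq:params}, the bound \eqref{eq:holder} holds on $[0,\tau]$.

\subsection{Decay of the unresolved scales}

\begin{lemma}\label{lem:jump}
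For $(x,q)\in\cE$, let $\zeta=S_{\tau_0}(x+q)-S_{\tau_0}x$. Then
\[
\|\zeta\|\le\zeta_0:=CR^2JK^{-2s+\eta},
\]
and $\zeta$ is $(C\zeta_0/\nu)$-Lipschitz in $\Pi x$ for the norm of $H$.
\end{lemma}

\begin{proof}
Let $N=s/\eta'$, and define the Fourier weight
\[
\mu(k)=\max\{(1+|k|/\ell)^{-N},\kappa\}.
\]
Then $\mu\ge2^{-N}$ for $|k|\le\ell$, and $\mu=\kappa$ for $|k|\ge K$. The weight $1/\mu$ is submultiplicative. For $\rho\in\{\mu,1,1/\mu\}$ we have $\sup\rho/\inf\rho\le1/\kappa$ and
\begin{equation}\label{eq:weights}
\rho(k+k')\le\frac{\rho(k)}{\mu(k')},\qquad
|\rho(k+k')-\rho(k)|\le\frac{C|k'|}{\ell+|k|}\rho(k)\quad\text{if }|k'|\le\ell .
\end{equation}
The second bound follows from $|\nabla\log\rho(k)|\le N/(\ell+|k|)$. We also write $\rho$ for the Fourier multiplier, and put $|w|_\rho=\|\rho w\|$.

\emph{Step 1: a weighted energy estimate.} Consider $\dot w=-\nu Aw+2B(u+v,w)$ on $[0,\tau_0]$. Here all fields are divergence-free, $u$ is real with $\|u\|_{C^r}\le CR$, and $v,w$ may be complex. We claim that
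\begin{equation}\label{eq:wenergy}
\tfrac d{dt}|w|_\rho^2+\nu|\nabla w|_\rho^2\le C\Big(R+\nu^{-3}|v|_{1/\mu}^2|\nabla v|_{1/\mu}^2\Big)|w|_\rho^2 .
\end{equation}
Use a smooth Fourier cutoff to write $u=u^\flat+u^\sharp$, with $u^\flat$ supported in $|k|\le\ell$ and $\|u^\sharp\|_{L^\infty}\le CR\ell^{-r}$. Since $r>2$, we have $\sum_k|k||\hat u^\flat_k|\le CR$.

The operator $u^\flat\cdot\nabla$ is skew-adjoint. By \eqref{eq:weights} and Young's convolution inequality, both $[\rho,u^\flat\cdot\nabla]w$ and $\rho(w\cdot\nabla u^\flat)$ have $L^2$ norm at most $CR|w|_\rho$. So $u^\flat$ contributes at most $CR|w|_\rho^2$.

Writing $B$ in divergence form, $u^\sharp$ contributes at most
\[
CR\ell^{-r}\kappa^{-1}|w|_\rho|\nabla w|_\rho=CJ^{-1}|w|_\rho|\nabla w|_\rho\le\tfrac\nu2|\nabla w|_\rho^2+C\tau_0|w|_\rho^2 .
\]

For $v$, use the divergence form and the first bound in \eqref{eq:weights}. Then apply Ladyzhenskaya's inequality to the functions with Fourier coefficients $|\hat v_k|/\mu(k)$ and $\rho(k)|\hat w_k|$. The contribution is at most
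\[
C|v|_{1/\mu}^{1/2}|\nabla v|_{1/\mu}^{1/2}|w|_\rho^{1/2}|\nabla w|_\rho^{3/2}.
\]
Young's inequality now gives \eqref{eq:wenergy}.

\emph{Step 2: complex perturbations of the low modes.} Let $u=S_tx$ and $u'=S_t(x+q)$. Add to both initial data the same element $\psi$ of the complexification of $\Pi H$, with $\|\psi\|\le c\nu$, and call the solutions $u+v$ and $u'+v'$. Then $\dot v=-\nu Av+2B(u+v/2,v)$ and $|v(0)|_{1/\mu}\le2^Nc\nu$. For small $c$, \eqref{eq:wenergy} with $\rho=1/\mu$ and a continuity argument give
\[
\sup_{t\le\tau_0}|v|_{1/\mu}^2+\nu\int_0^{\tau_0}|\nabla v|_{1/\mu}^2\,dt\le Cc^2\nu^2,
\]
and likewise for $v'$. The same bound holds for the Galerkin approximations of these equations, which are holomorphic in $\psi$. Passing to the limit shows that $v$ and $v'$ exist and are holomorphic in $\psi$.

\emph{Step 3: the difference.} The field $w=(u'+v')-(u+v)$ solves the linear equation of Step 1 with coefficients $(u+u')/2$ and $(v+v')/2$, and $w(0)=q$. The bracket in \eqref{eq:wenergy} has integral at most $C$. Taking $\rho=\mu$ gives
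\[
\|P_\ell w(t)\|\le2^N|w(t)|_\mu\le C|q|_\mu=C\kappa\|q\|.
\]
Now take $\rho=1$ and use $\|\nabla w\|^2\ge\ell^2(\|w\|^2-\|P_\ell w\|^2)$. By Gr\"onwall's lemma and \eqref{eq:params},
\[
\|w(\tau_0)\|^2\le C\big(e^{-\ell^2/J^2}+\kappa^2\big)\|q\|^2\le C\kappa^2\|q\|^2\le\zeta_0^2 .
\]
Setting $\psi=0$ proves the first claim. Cauchy's estimate in $\psi$ bounds the derivative of $\zeta$ by $C\zeta_0/\nu$. The slices of $\cE$ are convex, so the second claim follows.
\end{proof}

\subsection{Construction of the shadow}

Define the broken trajectory
\[
\bar u(t)=S_t(x+q)\quad(0\le t<\tau_0),\qquad\bar u(t)=S_tx\quad(\tau_0\le t\le\tau),
\]
which jumps by $-\zeta$ at $\tau_0$. Let $\U(t)$ be the solution operator of $\dot\phi=-\PP(\bar u\cdot\nabla\phi)$ from time $0$. It is unitary on $H$. By \eqref{eq:holder} and energy estimates, it is bounded on $H^2$ uniformly for $t\le\tau$, and
\begin{equation}\label{eq:U}
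e^{-CR\tau}\|\nabla\phi\|\le\|\nabla\U(t)\phi\|\le e^{CR\tau}\|\nabla\phi\|.
\end{equation}

On $[0,\tau]$ we use the norms
\begin{gather*}
\|w\|_E=\|w\|_{L^\infty H}+\nu^{1/2}\|\nabla w\|_{L^2L^2},\qquad\|w\|_Y=\|e^{t/\tau_0}w\|_E,\\
\|g\|_{F}=\inf_{g=g_1+g_2}\Big(\nu^{-1/2}\|e^{t/\tau_0}A^{-1/2}g_1\|_{L^2H}+\|e^{t/\tau_0}g_2\|_{L^1H}\Big).
\end{gather*}
Ladyzhenskaya's inequality gives
\begin{equation}\label{eq:BY}
\|v\|_{L^4L^4}\le C\nu^{-1/4}\|v\|_E,\qquad\|B(v,w)\|_{F}\le C\nu^{-1}\|v\|_E\|w\|_Y .
\end{equation}

\begin{lemma}\label{lem:bvp}
Let $\|g\|_F<\infty$, $\chi\in H$ and $b\in\Pi H$. The problem
\begin{gather*}
\dot w=-\nu Aw+2B(\bar u,w)+g\quad(t\ne\tau_0),\qquad w(\tau_0+)-w(\tau_0-)=\chi,\\
(I-\Pi)w(0)=0,\qquad\Pi\,\U(\tau)^*w(\tau)=b
\end{gather*}
has a unique solution with $\|w\|_Y<\infty$, and
\begin{equation}\label{eq:bvp}
\|w\|_Y\le C\Theta\big(\|g\|_{F}+\|\chi\|+e^\Theta\|b\|\big).
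\end{equation}
\end{lemma}

\begin{proof}
First take $\bar u=0$ and $\U=I$. The modes decouple, and $\tilde w=e^{t/\tau_0}w$ solves $\dot{\tilde w}=-\nu(A-J^2)\tilde w+\tilde g$ with $\tilde g=e^{t/\tau_0}g$. For the modes with $|k|>2J$, the usual energy estimate gives \eqref{eq:bvp} without the factor $\Theta$.

The remaining modes are integrated backward if $|k|\le J$ and forward otherwise, so their propagators are contractions. Hence
\[
\|P_{2J}\tilde w\|_{L^\infty H}\le C\big(\|P_{2J}\tilde g\|_{L^1H}+\|\chi\|+e^\Theta\|b\|\big).
\]
Since $\nu J^2\tau=\Theta$, we have
\[
\|P_{2J}\tilde g\|_{L^1H}\le C\sqrt\Theta\,\|g\|_{F},\qquad\|P_{2J}\tilde w\|_E\le C\sqrt\Theta\,\|P_{2J}\tilde w\|_{L^\infty H}.
\]
This proves the lemma in the special case.

In general put $w=\U v$. The transport term disappears, and
\[
\dot v=-\nu Av+\nu(A-\U^*A\,\U)v-\U^*\PP(\U v\cdot\nabla\bar u)+\U^*g .
\]
The boundary conditions become those of the special case, and the jump is $\U(\tau_0)^*\chi$. By \eqref{eq:U} and duality, $\U$ and $\U^*$ change the norms $Y$ and $F$ by bounded factors.

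Also by \eqref{eq:U}, the symmetric form $\|\nabla v\|^2-\|\nabla\U v\|^2$ is bounded in modulus by $CR\tau\|\nabla v\|^2$. Thus
\[
\|A^{-1/2}(A-\U^*A\,\U)v\|\le CR\tau\|\nabla v\|.
\]
Moreover $\|\U v\cdot\nabla\bar u\|_{L^2}\le CR\|v\|$. The two extra terms therefore have $F$-norm at most $CR\tau\|v\|_Y$. Since $R\tau\Theta$ is small by \eqref{eq:params}, a Neumann series completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Put $a=\Theta J^{s+1}\zeta_0$. Since $K_2=(C_2/C_1)\Lambda J$, $\Theta R^2\le C\Lambda^4$ and $s>2$,
\[
a\le C(C_1/C_2)^{4}\,K_2^{s+2}K^{-2s+\eta}=C(C_1/C_2)^4\delta .
\]
As $\delta\le1$, we can make $a$ as small as we wish by increasing $C_2$.

\emph{Existence.} We solve the problem in Lemma~\ref{lem:bvp} with $g=B(w,w)$, $\chi=\zeta$ and $b=0$. By \eqref{eq:BY} and \eqref{eq:bvp}, the associated map has Lipschitz constant $C\Theta^2\zeta_0/\nu\le Ca$ on a ball $\|w\|_Y\le C\Theta\zeta_0$, and it maps this ball into itself. Let $w$ be its fixed point and put $h=w(0)\in\Pi H$. Then $h$ is measurable and
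\[
|h|_\gamma\le CJ^{s+1}\|h\|\le Ca .
\]

The jumps of $\bar u$ and $w$ cancel, so $\bar u+w$ is a solution of \eqref{eq:ns} in the energy class with initial value $\Psi=x+h+q$. Hence
\[
\|S_\tau\Psi-S_\tau x\|=\|w(\tau)\|\le e^{-\Theta}.
\]
The maximum principle gives $\|\curl S_tx\|_{L^\infty}\le C(R+T)\le C\Lambda$. For large $C_0$, property (c) follows from the second part of Lemma~\ref{lem:stab}.

\emph{Dependence on the low modes.} Let $(x',q)\in\cE$ with $x-x'\in\Pi H$. Mark the corresponding objects with a prime, and put $d=\|x-x'\|$. The energy estimate and \eqref{eq:holder} give $\|\bar u-\bar u'\|_E\le Cd$.

For a unit vector $\phi\in\Pi H$, the $H^1$ and $H^2$ bounds on $\U'$ give $\|\nabla\U'(t)\phi\|_{L^4}\le CJ^{3/2}$. By Duhamel's formula and \eqref{eq:BY},
\[
\|(\U-\U')(\tau)\phi\|\le\int_0^\tau\|\bar u-\bar u'\|_{L^4}\|\nabla\U'\phi\|_{L^4}\,dt
\le C\tau^{3/4}\nu^{-1/4}J^{3/2}d\le C\Theta d/\nu .
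\]
The difference $w-w'$ solves the problem in Lemma~\ref{lem:bvp} with
\begin{gather*}
g=2B(\bar u-\bar u',w')+B(w+w',w-w'),\\
\chi=\zeta-\zeta',\qquad b=-\Pi\,(\U-\U')(\tau)^*w'(\tau).
\end{gather*}
The second term of $g$ is absorbed into the left side of \eqref{eq:bvp}. For the other terms we use Lemma~\ref{lem:jump} and $e^\Theta\|w'(\tau)\|\le\|w'\|_Y\le C\Theta\zeta_0$. This gives
\[
\|h-h'\|\le\|w-w'\|_Y\le C\Theta^3\nu^{-1}\zeta_0\,d\le C\Theta J^2\zeta_0\,d .
\]
Since $\sqrt m\le CJ$ and $s>2$, the Lipschitz constant is at most $Ca/\sqrt m$. Lemma~\ref{lem:gauss} gives (a) and (b).
\end{proof}

\subsection{Computational cost}

We count arithmetic operations on real numbers and draws of standard Gaussians.

\begin{corollary}\label{cor:cost}
Under Assumptions~\ref{ass:prior}, \ref{ass:obs} and \ref{ass:torus}, for every $\eta>0$, the posterior mean can be estimated with root mean square error $CL\varepsilon/Z$ using
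\[
C\,T^{C}\,\nu^{-2-\eta}\,\varepsilon^{-2-2/s-\eta}
\]
operations and $\lceil\varepsilon^{-2}\rceil$ evaluations of $\cL$ and $Q$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:torus} with a small exponent $\eta_1$ and $K=K_2^{1+\eta_1}\varepsilon^{-1/(2s-\eta_1)}$, so that $\delta\le\varepsilon$. By \eqref{eq:I}--\eqref{eq:ratio}, it suffices to estimate $\E[\cL(\bS x)g^{\rm base}]$ for $g\in\{1,Q\}$ to accuracy $CL\varepsilon$.

Average over $\lceil\varepsilon^{-2}\rceil$ independent prior samples, and compute $\bS x$ by Proposition~\ref{prop:solver}. Its hypothesis fails with probability at most $\varepsilon^2$, and the integrands are bounded by one. In the first argument of $Q$, truncate $u_0$ at wavenumber $\varepsilon^{-1/s}$. This costs $C\varepsilon$ in accuracy and $C\varepsilon^{-2/s}$ draws per sample.

The total work is $C\varepsilon^{-2}K^4(\Lambda+\log K)^C$, which has the stated form when $\eta_1$ is small enough.
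\end{proof}

\begin{remark}\label{rem:point}
In this section, $\Y$ may be replaced by $C([1,T];C^1)$. This admits the point observations of vorticity used in \cite{Source}. Indeed, for both solutions in (c), Duhamel's formula for the vorticity and the maximum principle bound the $C^{3/2}$ norm of the velocity by $(C\Lambda/\nu)^C$. By interpolation, it is enough to prove (c) in $H$ with tolerance $(c\nu\varepsilon/\Lambda)^C$. This changes $\Lambda$ only by a constant factor. Proposition~\ref{prop:solver} is already stated in $C^1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the two-dimensional Navier--Stokes equations with a Gaussian prior, the effect of unresolved initial scales on the posterior mean has a bound that is polynomial in the Reynolds number and the time horizon, however unstable the flow may be. That effect is captured by a weight computed on a short initial interval. The weight gives a hybrid two-level estimator with rigorous error bounds in the setting left open in \cite{Source}, and also in the presence of walls. On the torus, $\nu^{-1-\eta}T^C$ Fourier modes suffice at fixed accuracy.

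The results have several limits. We prove upper bounds only, the powers of $T$ are not optimized, and we report no numerical experiments. Theorem~\ref{thm:mcmc} counts samples and treats the solves as exact. The fully discrete statement is Corollary~\ref{cor:cost}, which is for the torus and uses the base level alone. Finally, the shift cancels errors made at the start of the trajectory. It does not cancel errors that a low-order scheme or a trained network keeps making in the large scales. A learned surrogate can still be used to accelerate the base level, as in \cite{Source}, but its own error must be controlled separately.

\appendix
\section{Forward numerical solver}\label{app:solver}

A truncated initial condition is analytic, so a spectral method converges exponentially and can absorb the stability constant at polynomial cost. The analyticity argument below follows the method of \cite{GK,Kukavica}.

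\begin{proposition}\label{prop:solver}
In the setting of Theorem~\ref{thm:torus}, with $C_2$ large enough, let $K\ge K_2^{1+\eta}$. There is an algorithm that uses the modes $|k|\le K'=CK(\Lambda^3+\log K)$ and $CK^4(\Lambda+\log K)^C$ operations, and has the following property. For every $x\in P_KH$ with $\|x\|_{C^r}\le R$, it returns a trajectory within $\varepsilon$ of $S_tx$ in $C([0,T];C^1)$.
\end{proposition}

\begin{proof}
\emph{Analyticity.} Let $u=S_tx$ and $\omega=\curl u$. Consider the complex strip of points whose imaginary part has length at most $1/K$. There $|\omega(0)|\le e\sum_k|\hat\omega_k(0)|\le CR$. By Picard iteration, $\omega$ stays holomorphic in the strip for as long as it stays bounded there.

Suppose that $|\omega|\le\Omega$ in the strip up to some time. The $j$th Littlewood--Paley block of $u$ is then bounded by $C\Omega2^{-j}$, and its gradient by $C\Omega$. Since $u$ is real at real points,
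\[
|\operatorname{Im}u|\le C\Omega\sum_{j\ge0}\min(K^{-1},2^{-j})\le C\Omega K^{-1}\log K .
\]
On each plane of constant imaginary part, the vorticity equation gives
\[
(\partial_t+\operatorname{Re}u\cdot\nabla-\nu\Delta)|\omega|^2
\le2|\operatorname{Im}u||\omega||\nabla\omega|-2\nu|\nabla\omega|^2+C|\omega|
\le\frac{|\operatorname{Im}u|^2}{2\nu}|\omega|^2+C|\omega| .
\]
By the maximum principle,
\[
|\omega|\le C(R+T)\exp\Big(\frac{CT\Omega^2\log^2K}{\nu K^2}\Big).
\]
Take $\Omega$ to be a large multiple of $\Lambda$. For $K\ge K_2^{1+\eta}$ and large $C_2$, the right side is at most $\Omega/2$. By continuity the bound holds on $[0,T]$, and so $|\hat\omega_k(t)|\le C\Lambda e^{-|k|/K}$.

\emph{Space discretization.} The field $\tilde u=P_{K'}u$ therefore satisfies
\[
\|u-\tilde u\|_{C^1}\le C\Lambda K^2e^{-K'/(2K)},
\]
and its vorticity is at most $C\Lambda$. It solves the Galerkin system on $P_{K'}H$ with residual $P_{K'}B(u+\tilde u,u-\tilde u)$, whose norm is at most $C\Lambda^2K^2e^{-K'/(2K)}$. The proof of Lemma~\ref{lem:stab} applies to the difference between $\tilde u$ and any Galerkin solution. Residuals, and errors made at restarts, are thus amplified by at most $e^{C\Lambda^3}$.

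\emph{Time discretization.} On the complexification of $P_{K'}H$ we have $\|B(v,w)\|\le CK'^2\|v\|\|w\|$. A Galerkin solution that starts within distance one of $\tilde u(t)$ is therefore holomorphic, and bounded by $C\Lambda$, on a complex time disc of radius $c/(\Lambda K'^2)$. Advance by half this radius, using the Taylor polynomial of degree $n$. The error in each step is at most $C\Lambda2^{-n}$, and there are $CT\Lambda K'^2$ steps.

Choose $n$ and $K'/K$ to be large multiples of $\Lambda^3+\log K$. By induction over the steps, the numerical trajectory stays within $c\varepsilon K'^{-2}$ of $\tilde u$ in $H$. The inverse inequality $\|v\|_{C^1}\le CK'^2\|v\|$ on $P_{K'}H$ then gives the stated accuracy.

The Taylor coefficients of one step require $O(n^2)$ evaluations of $P_{K'}B$. Each costs $O(K'^2\log K')$ operations with the fast Fourier transform, which gives the stated total.
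\end{proof}

\end{document}
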